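\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf A necessary and sufficient condition for the uniform controllability of time-varying globally Lipschitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $x'=F(t,x)+B(t)u$ in $\R^n$, where $F$ is globally Lipschitz in $x$ and the data are only integrable in $t$. We prove that it is exactly controllable in every time interval if and only if it has no barrier. A barrier is an absolutely continuous matrix function that annihilates $B$ and satisfies a one-sided differential inequality on its kernel. A variant of this condition determines the concave growth bounds under which all locally Lipschitz perturbations preserve the property.

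For data bounded in $t$, the same condition characterizes the approximate controllability, in every time interval, of the reaction-diffusion system with kinetics $F$, equal diffusion coefficients and controls in any given open set. It also characterizes null controllability in every time interval when the system is time-invariant and $F$ is positively homogeneous and semialgebraic.
\end{abstract}

\bigskip
\noindent
\textbf{MSC 2020 subject classification}: 93B05, 93C10 (Primary); 93C15, 93C20, 35K57 (Secondary).\\
\textbf{Keywords}: Controllability; time-varying systems; nonlinear perturbations; reaction-diffusion systems.

\section{Introduction}

The controllability of the linear system
\[
x'(t)=A(t)x(t)+B(t)u(t),\quad x(t)\in\R^n,\ u(t)\in\R^m,\ 0\le t\le T, \tag{1.1}
\]
is decided by its Gramian. For smooth coefficients, the rank test of Silverman and Meadows \cite{SM} decides whether (1.1) is \emph{uniformly controllable}, that is, controllable in every subinterval of $[0,T]$. Much less is known about
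\[
x'(t)=F(t,x(t))+B(t)u(t),\quad 0\le t\le T. \tag{1.2}
\]
The usual approach is to write $F(t,x)=A(t)x+f(t,x)$, with (1.1) controllable and $f$ small at infinity. Lukes \cite{Lu} treats bounded $f$, and Dauer \cite{Da} and Do \cite{Do} allow sublinear growth. Henr\'{\i}quez and Pinaud \cite{HP}, whose paper is the starting point for ours, assume that (1.1) is uniformly controllable. Following Wang \cite{Wa}, they act only during a short final interval. They obtain approximate controllability when the growth of $f$ is compatible with the decay of the least eigenvalue of the Gramian. All these conditions are only sufficient, and they give no information when no controllable linear part dominates.

Necessary and sufficient conditions, for various notions of controllability, are known for some time-invariant classes. These include odd homogeneous polynomial systems \cite{JK}, linear systems with constrained controls \cite{Su}, and certain piecewise linear and switching systems \cite{CHS,KV,VK}. More recently, Beauchard and Pozzoli \cite{BP} gave a sufficient Lie bracket condition for the small-time global controllability of smooth systems. Bivas and Minkov \cite{BM} gave a sufficient condition for the local controllability of Lipschitz inclusions that are measurable in time.

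The situation is similar for the distributed version of (1.2),
\[
y_t=\Delta y+F(t,y)+\chi_\omega B(t)u\ \text{ in }(0,T)\times D,\qquad y=0\ \text{ on }(0,T)\times\partial D. \tag{1.3}
\]
Here $y$ takes values in $\R^n$, $D\subset\R^d$ is a bounded connected open set with smooth boundary, and $\omega\subset D$ is open and nonempty. Fabre, Puel and Zuazua \cite{FPZ} prove the approximate controllability of one equation with a globally Lipschitz nonlinearity. With fewer controls than equations, a rank condition is available for linear systems that are smooth in time \cite{ABDG}. The nonlinear results in \cite{CGR,GP} concern particular couplings.

In this work we characterize the uniform controllability of (1.2) for every globally Lipschitz $F$, assuming no symmetry and no regularity in time beyond integrability (Theorem 3.5). We also determine exactly which concave growth bounds on a locally Lipschitz $g$ guarantee that
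\[
x'(t)=F(t,x(t))+g(t,x(t))+B(t)u(t) \tag{1.4}
\]
is still uniformly controllable (Theorem 3.4). As in \cite{HP}, the admissible growth depends on the underlying system, which may now be nonlinear. The superlinear bounds that \cite{HP} allows in some cases are not considered here. Finally, for data bounded in time, we show that (1.3) is approximately controllable in every interval exactly when (1.2) is uniformly controllable (Theorem 4.3). For constant $B$, under an additional hypothesis on $F$ near the origin, the same holds for null controllability (Theorem 4.5).

The idea of gaining control directions by large fast motions and convexification comes from Jurdjevic and Kupka \cite{JK} and from Agrachev and Sarychev \cite{AS}. Chains of subspaces extracted from convex cones appear in \cite{KV}, and we take the use of short intervals from \cite{HP,Wa}. In the time-varying case the new directions cannot be read from $F(t,\cdot)$ at a fixed time (Example 3.7), and no time derivatives are available. We define them instead by duality, as the annihilator of the absolutely continuous covectors that satisfy a one-sided inequality.

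We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_1$ for the $\ell^1$ norm, $M^*$ for the transpose of $M$, and $\chi_E$ for the characteristic function of $E$. Inequalities between vectors are componentwise, and $\one=(1,\dots,1)^*$. If a matrix $P$ has independent rows, we set $P^+=P^*(PP^*)^{-1}$. An \emph{interval} is a closed subinterval of $[0,T]$ of positive length.

Section 2 contains the definitions and the obstruction to controllability. Section 3 deals with lumped systems and Section 4 with distributed systems. The main conclusions of Theorems 3.5 and 4.3 are the following.

\begin{theorem}
Assume that $B(\cdot)$ and $F(\cdot,x)$ are integrable, and that $F(t,\cdot)$ is globally Lipschitz with an integrable constant. Then exactly one of the following statements holds.
\begin{itemize}
\item[(i)] System (1.2) is uniformly controllable.
\item[(ii)] There are an interval $J$, an integrable function $\mu$ and an absolutely continuous $P:J\to\R^{k\times n}$ of constant rank $k\ge1$ such that, for almost every $t\in J$,
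\[
P(t)B(t)=0,\qquad P'(t)v+P(t)F(t,v)\ge-\mu(t)\one\quad\text{for all }v\in\ker P(t).
\]
\end{itemize}
If $B(\cdot)$, $F(\cdot,0)$ and the Lipschitz constant are bounded, then (i) is also equivalent to the approximate controllability of (1.3) in every interval.
\end{theorem}

\section{Preliminaries}

We use the following conditions. The first two are assumed in all the results.
\begin{itemize}
\item[\textbf{(C1)}] The functions $B(\cdot)$ and $F(\cdot,x)$, $x\in\R^n$, are integrable on $[0,T]$.
\item[\textbf{(C2)}] There is an integrable function $L$ such that $\|F(t,x)-F(t,y)\|\le L(t)\|x-y\|$ for all $t,x,y$.
\item[\textbf{(C3)}] The function $\gamma:[0,T]\to[0,\infty)$ is integrable, and $\Omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\Omega(0)=0$.
\end{itemize}
The symbols $\gamma,\Omega$ always denote a pair satisfying (C3), and $\Omega=0$ is allowed. Grouping the terms in two ways, we obtain from (C2) that
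\[
\|F(t,x+v)-F(t,x)-F(t,v)+F(t,0)\|\le2L(t)\min\{\|x\|,\|v\|\}. \tag{2.1}
\]
Condition (C3) gives
\[
\Omega(r+s)\le\Omega(r)+\Omega(s),\qquad \Omega(s)\le\Omega(r)(1+s/r),\qquad r>0,\ s\ge0. \tag{2.2}
\]
Let $\mathcal G(\gamma,\Omega)$ be the class of functions $g(t,x)$ that are measurable in $t$, are Lipschitz in $x$ on each ball with an integrable constant, and satisfy
\[
\|g(t,x)\|\le\mu(t)+C\gamma(t)\Omega(\|x\|) \tag{2.3}
\]
for some integrable $\mu\geq 0$ and some $C\ge0$. The controls of lumped systems belong to $L^\infty$. For $g\in\mathcal G(\gamma,\Omega)$, each initial value problem for (1.4) has a unique solution on $[0,T]$, and it depends continuously on $Bu\in L^1$.

\begin{definition}
Let $R(t_0,t_1;x_0)$ be the set of states that can be reached at time $t_1$ from $x_0$ at time $t_0$. A system is \emph{controllable} in $[t_0,t_1]$ if this set is the whole state space for every $x_0$. It is \emph{approximately controllable} if the set is always dense, and \emph{null controllable} if the set always contains $0$. It is \emph{uniformly controllable} if it is controllable in every interval.
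\end{definition}

\begin{definition}
A \emph{$(\gamma,\Omega)$-barrier} for (1.2) is an absolutely continuous function $P:J\to\R^{k\times n}$, defined on some interval $J$ and of constant rank $k\ge1$, with the following property. There are an integrable $\mu\ge0$ and a constant $C\ge0$ such that, for almost every $t\in J$, we have $P(t)B(t)=0$ and
\[
P'(t)v+P(t)F(t,v)\ge-\bigl(\mu(t)+C\gamma(t)\Omega(\|v\|)\bigr)\one\quad\text{for all }v\in\ker P(t). \tag{2.4}
\]
When $\Omega=0$ we call $P$ a \emph{barrier}.
\end{definition}

If $F(t,x)=A(t)x$ and $\Omega(s)/s\to0$ as $s\to\infty$, then (2.4) means that $P'+PA$ vanishes on $\ker P$. In that case $Px$ satisfies a linear equation that does not involve the control. In general a barrier restricts the motion on one side only.

\begin{proposition}
Let $P$ be a barrier on $J$. There is an integrable $\nu\ge0$ such that, for almost every $t\in J$,
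\[
P'(t)x+P(t)F(t,x)\ge-\nu(t)\bigl(1+|P(t)x|_1\bigr)\one\quad\text{for all }x\in\R^n. \tag{2.5}
\]
If $[a,b]\subset J$ and $k\int_a^b\nu\le1/3$, then $R(a,b;0)$ is contained in a half-space.
\end{proposition}

\begin{proof}
Applying (2.4) to $v=x-P^+Px$ gives (2.5) with $\nu=\mu+(\|P'\|+L\|P\|)\|P^+\|$.

Let $x(\cdot)$ solve (1.2) with $x(a)=0$, and put $z=Px$ and $w=1+|z|_1$. Then $z'=\phi-\nu w\one$ with $\phi\ge0$. Let $\sigma=\int_a^b|\phi|_1$. On $[a,b]$ we have $w\le1+\sigma+\frac13\max w$, so that $\max w\le\frac32(1+\sigma)$. Hence
\[
\langle P(b)^*\one,x(b)\rangle=\sigma-k\int_a^b\nu w\,dt\ge\sigma-\frac{1+\sigma}2\ge-\frac12 .
\]
Since $P(b)^*\one\ne0$, the assertion follows.
\end{proof}

We also need the classical chattering construction, with parameters. Let $\varphi_1,\dots,\varphi_l$ be integrable vector functions on $[a,b]$, let $\theta_i\ge0$ with $\sum_i\theta_i=1$, and let $j\in\mathbb N$. The \emph{mixture} $\varphi^{j,\theta}$ is the function equal to $\varphi_i(t)$ when the fractional part of $jt$ lies in $[\theta_1+\dots+\theta_{i-1},\theta_1+\dots+\theta_i)$.

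\begin{lemma}
The map $\theta\mapsto\varphi^{j,\theta}$ is continuous into $L^1$. As $j\to\infty$,
\[
\int_a^t\varphi^{j,\theta}(s)\,ds\to\sum_i\theta_i\int_a^t\varphi_i(s)\,ds\quad\text{uniformly in $t$ and $\theta$.}
\]
\end{lemma}

\begin{proof}
Both assertions are clear for step functions, for which the error is $O(1/j)$. The general case follows by density, since $\|\varphi^{j,\theta}\|_{L^1}\le\sum_i\|\varphi_i\|_{L^1}$.
\end{proof}

\section{Uniform controllability of lumped systems}

A \emph{moving subspace} on an interval $I$ is a family $V$ of subspaces $V(t)\subset\R^n$ whose orthogonal projection $\Pi(t)$ is absolutely continuous. Its dimension is then constant. We associate two sets with $V$.
\begin{itemize}
\item $\mathcal H(V,I)$ is the vector space of inputs $Bu+h$, where $u\in L^\infty(I,\R^m)$, $h\in L^1(I,\R^n)$ and $h(t)\in V(t)$.
\item $\mathcal P(V,I)$ is the set of absolutely continuous $p:I\to\R^n$ such that $\Pi p=0$, $B^*p=0$ almost everywhere, and, for some integrable $\mu$, some $C\ge0$ and almost every $t$,
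\[
\langle p'(t),v\rangle+\langle p(t),F(t,v)\rangle\ge-\mu(t)-C\gamma(t)\Omega(\|v\|)\quad\text{for all }v\in V(t). \tag{3.1}
\]
\end{itemize}
The inputs in $\mathcal H(\{0\},I)$ are those of system (1.2), while those in $\mathcal H(\R^n,I)$ produce every absolutely continuous path. In the absence of barriers we shall pass from the latter to the former in at most $n$ steps.

\begin{lemma}
Assume that there is no $(\gamma,\Omega)$-barrier. Then every interval contains an interval $J_*$ carrying moving subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_r=\R^n$, $r\le n$, such that for all intervals $I\subset J_*$ and all $j<r$,
\[
\int_I\langle p,e\rangle\,dt=0\quad\text{whenever }p\in\mathcal P(V_j,I)\text{ and }e\in\mathcal H(V_{j+1},I). \tag{3.2}
\]
\end{lemma}

\begin{proof}
Suppose that $V_j\ne\R^n$ has been constructed on an interval $J$. Let $k\ge0$ be the largest integer for which some interval $J'\subset J$ carries $p_1,\dots,p_k\in\mathcal P(V_j,J')$ that are independent at every point. On $J'$ put
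\[
V_{j+1}(t)=\{p_1(t),\dots,p_k(t)\}^\perp .
\]
This is a moving subspace containing $V_j$. The inclusion is strict, for otherwise $k\ge1$ and the matrix with rows $p_i^*$ would be a $(\gamma,\Omega)$-barrier.

Let $I\subset J'$ and $p\in\mathcal P(V_j,I)$. If $p(t)$ were outside the span of the $p_i(t)$ for some $t$, the same would hold on an interval, contrary to the choice of $k$. Thus $p\perp V_{j+1}$. Together with $B^*p=0$, this gives (3.2). We replace $J$ by $J'$ and continue.
\end{proof}

Fix a moving subspace $V$ on $I=[a,b]$ and an integrable weight $\ell\ge1$. Set
\[
c(t,v)=F(t,v)-F(t,0)-\Pi'(t)v,\qquad \rho(t,v)=\gamma(t)\Omega(\|v\|)+\ell(t)\min\{1,\|v\|\}.
\]
A pair $(\zeta,h)$ is \emph{admissible} if $\zeta$ is bounded and measurable, $\zeta(t)\in V(t)$, and $h\in\mathcal H(V,I)$. Given $e\in L^1(I,\R^n)$, define
\begin{align*}
\eta(t)&=\int_a^t\bigl[c(s,\zeta(s))+h(s)-e(s)\bigr]\,ds, \tag{3.3}\\
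N(\zeta,h,e)&=\|\eta(b)\|+\int_I\ell\|\eta\|\,dt+\int_I\rho(t,\zeta(t))\,dt .
\end{align*}
A small value of $N$ means that the excursion $\zeta$ is small in measure and nevertheless, together with $h$, imitates the input $e$. The next lemma is the central step.

\begin{lemma}
If $\int_I\langle p,e\rangle\,dt=0$ for all $p\in\mathcal P(V,I)$, then the infimum of $N(\zeta,h,e)$ over the admissible pairs is zero.
\end{lemma}

\begin{proof}
Let $\mathcal S\subset\R^n\times L^1(I,\ell\,dt;\R^n)\times\R$ consist of the triples $(\eta(b),\eta,s)$, where $(\zeta,h)$ is admissible and $s\ge\int_I\rho(t,\zeta)\,dt$. A mixture of admissible pairs is admissible. Lemma 2.4, applied to the functions $(c(t,\zeta_i)+h_i,\rho(t,\zeta_i))$, therefore shows that the closure of $\mathcal S$ is convex.

Suppose that the infimum is positive. Then this closure does not contain $0$. By the Hahn--Banach theorem there are $q\in\R^n$, $\psi\in L^\infty(I,\R^n)$ and $\kappa\in\R$ such that
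\[
\langle q,\eta(b)\rangle+\int_I\ell\langle\psi,\eta\rangle\,dt+\kappa s\ge1\quad\text{on }\mathcal S .
\]
Since $s$ may be arbitrarily large, $\kappa\ge0$. The function $p(t)=q+\int_t^b\ell\psi$ is absolutely continuous, and by Fubini's theorem every admissible pair satisfies
\[
\int_I\bigl[\langle p,c(t,\zeta)+h-e\rangle+\kappa\rho(t,\zeta)\bigr]\,dt\ge1. \tag{3.4}
\]
As $h$ ranges over a vector space, $\int_I\langle p,h\rangle\,dt=0$ for all $h$. Hence $B^*p=0$ and $\Pi p=0$. Differentiating the last identity gives $\Pi'p=-\Pi p'$, so that
\[
\langle p,c(t,v)\rangle=\langle p',v\rangle+\langle p,F(t,v)-F(t,0)\rangle,\quad v\in V(t). \tag{3.5}
\]

Let $(a_i)$ be a dense sequence in $\R^n$ with $a_1=0$, and put
\[
\mu_j(t)=-\min_{i\le j}\bigl[\langle p(t),c(t,\Pi(t)a_i)\rangle+\kappa\rho(t,\Pi(t)a_i)\bigr]\ge0 .
\]
In (3.4) take $\zeta(t)=\Pi(t)a_{i(t)}$, where $i(t)$ is the first index attaining the minimum. We obtain
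\[
0\le\int_I\mu_j\,dt\le-1-\int_I\langle p,e\rangle\,dt. \tag{3.6}
\]
By monotone convergence, $\mu=\sup_j\mu_j$ is integrable. By continuity in $v$,
\[
\langle p(t),c(t,v)\rangle\ge-\mu(t)-\kappa\ell(t)-\kappa\gamma(t)\Omega(\|v\|)\quad\text{for all }v\in V(t).
\]
In view of (3.5), $p\in\mathcal P(V,I)$. Thus $\int_I\langle p,e\rangle\,dt=0$, which contradicts (3.6).
\end{proof}

To obtain exact controllability, the replacement of inputs must depend continuously on a parameter.

\begin{lemma}
Let $\Lambda$ be a compact metric space and let $\lambda\mapsto e_\lambda$ be continuous from $\Lambda$ into $L^1(I,\R^n)$. Assume that each $e_\lambda$ satisfies the hypothesis of Lemma 3.2. Given $x_a\in\R^n$ and $\delta>0$, there is an $L^1$-continuous family $\tilde e_\lambda\in\mathcal H(V,I)$ such that the solutions of
\[
x_\lambda'=F(t,x_\lambda)+e_\lambda,\qquad y_\lambda'=F(t,y_\lambda)+\tilde e_\lambda,\qquad x_\lambda(a)=y_\lambda(a)=x_a,
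\]
satisfy $\|y_\lambda(b)-x_\lambda(b)\|\le\delta$ and $\int_I\gamma\,\Omega(\|y_\lambda-x_\lambda\|)\,dt\le\delta$ for all $\lambda$.
\end{lemma}

\begin{proof}
Take $\ell=1+L+\gamma$ and $\eps>0$. By Lemma 3.2 and compactness, there are a finite open cover $(O_i)$ of $\Lambda$ and admissible pairs $(\zeta_i,h_i)$ with $N(\zeta_i,h_i,e_\lambda)<\eps$ for $\lambda\in O_i$. Let $(\theta_i(\lambda))$ be a partition of unity subordinate to this cover, and let $(\zeta_\lambda,h_\lambda)$ be the mixture of the pairs with these weights. For a large frequency $j$, Lemma 2.4 gives $N(\zeta_\lambda,h_\lambda,e_\lambda)<2\eps$ for all $\lambda$. The pair $(\zeta_\lambda,h_\lambda)$ is $L^1$-continuous in $\lambda$.

We now regularize $\zeta_\lambda$. Extend it by zero, convolve it with a mollifier, multiply it by a smooth cut-off with compact support in $(a,b)$, and apply $\Pi(t)$. The $\zeta_\lambda$ are uniformly bounded and form a compact subset of $L^1$. Hence the regularized functions are uniformly bounded, and they converge to $\zeta_\lambda$ in measure, uniformly in $\lambda$. Moreover, $c(t,\cdot)$ has an integrable Lipschitz constant, and $|\rho(t,v)-\rho(t,w)|\le\rho(t,v-w)$. We may therefore assume that
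\[
N(\zeta_\lambda,h_\lambda,e_\lambda)<3\eps,
\]
that $\zeta_\lambda$ is absolutely continuous and vanishes at $a$ and $b$, and that $\zeta_\lambda'$ is $L^1$-continuous in $\lambda$.

Define $\tilde e_\lambda=h_\lambda+\Pi\zeta_\lambda'$, and omit the index $\lambda$. From $\zeta=\Pi\zeta$ we get $\zeta'=\Pi'\zeta+\Pi\zeta'$. Thus, with $\eta$ as in (3.3), the function $\tilde x=x+\eta+\zeta$ satisfies
\[
\tilde x'=F(t,x)+F(t,\zeta)-F(t,0)+\tilde e,\qquad\tilde x(a)=x_a .
\]
By (2.1),
\[
\|\tilde x'-F(t,\tilde x)-\tilde e\|\le L\|\eta\|+2L\min\{\|x\|,\|\zeta\|\}\le\ell\|\eta\|+2(1+\|x\|)\rho(t,\zeta).
\]
The $x_\lambda$ are uniformly bounded. Gronwall's lemma gives $\|y-\tilde x\|_\infty\le C\eps$, where $C$ denotes constants independent of $\eps$ and $\lambda$. Hence $\|y(b)-x(b)\|\le C\eps$. Using (2.2) with $r=\eps$, we also get
\[
\int_I\gamma\,\Omega(\|y-x\|)\,dt\le\int_I\gamma\,\Omega(\|\zeta\|)\,dt+\Omega(\eps)\int_I\gamma\Bigl(1+\frac{\|\eta\|+C\eps}{\eps}\Bigr)dt\le3\eps+C\,\Omega(\eps).
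\]
It remains to take $\eps$ small.
\end{proof}

We can now prove the two main results for lumped systems.

\begin{theorem}
Assume (C1)--(C3). System (1.4) is uniformly controllable for every $g\in\mathcal G(\gamma,\Omega)$ if and only if system (1.2) has no $(\gamma,\Omega)$-barrier.
\end{theorem}

\begin{proof}
Let $P$ be a $(\gamma,\Omega)$-barrier on $J$, with constant $C$. Define
\[
g(t,x)=C\gamma(t)\,\Omega(1+\|x\|)\,P^+(t)\one\quad\text{for }t\in J,
\]
and $g=0$ elsewhere. The function $\Omega$ is Lipschitz on $[1,\infty)$. Hence $g\in\mathcal G(\gamma,\Omega)$, and $F+g$ satisfies (C1) and (C2). By (2.4), $P$ is a barrier for $F+g$. Proposition 2.3 shows that (1.4) is not uniformly controllable.

Conversely, assume that there is no $(\gamma,\Omega)$-barrier. Fix $g\in\mathcal G(\gamma,\Omega)$, an interval $[t_0,t_1]$ and states $x_0,x_1$. For $i=0,1$, let $\varphi_i$ be the solution of (1.4) with $u=0$ and $\varphi_i(t_i)=x_i$, and let $M$ be a bound for both solutions. Choose $J_*\subset[t_0,t_1]$ as in Lemma 3.1. It suffices to steer $\varphi_0(a)$ to $\varphi_1(b)$ on some interval $I=[a,b]\subset J_*$.

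Let $\Lambda$ be the closed unit ball of $\R^n$. For $\lambda\in\Lambda$, let $x_\lambda$ be the affine path on $I$ from $\varphi_0(a)$ to $\varphi_1(b)+\lambda$. It is produced by the input $x_\lambda'-F(t,x_\lambda)\in\mathcal H(V_r,I)$. By (3.2), we can apply Lemma 3.3 successively with $V=V_{r-1},\dots,V_0$. We obtain an $L^1$-continuous family of inputs $Bu_\lambda$ for which the solutions $y_\lambda$ of (1.2) starting at $\varphi_0(a)$ satisfy
\[
\|y_\lambda(b)-\varphi_1(b)-\lambda\|\le n\delta,\qquad\int_I\gamma\,\Omega(\|y_\lambda\|)\,dt\le\Omega(M+1)\int_I\gamma\,dt+n\delta .
\]

Let $z_\lambda$ solve (1.4) with the same control and initial state. By (2.2) and (2.3),
\[
\|g(t,z_\lambda)\|\le\mu+C\gamma\,\Omega(\|y_\lambda\|)+C\gamma\,\Omega(1)\bigl(1+\|z_\lambda-y_\lambda\|\bigr).
\]
Gronwall's lemma yields
\[
\|z_\lambda-y_\lambda\|_\infty\le C'\Bigl(\int_I(\mu+\gamma)\,dt+\delta\Bigr),
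\]
with $C'$ independent of $I$, $\delta$ and $\lambda$. If $I$ is short and $\delta$ is small, the continuous map $\lambda\mapsto\lambda+\varphi_1(b)-z_\lambda(b)$ therefore sends $\Lambda$ into itself. By Brouwer's theorem it has a fixed point, at which $z_\lambda(b)=\varphi_1(b)$.
\end{proof}

\begin{theorem}
Assume (C1) and (C2). The following properties of system (1.2) are equivalent.
\begin{itemize}
\item[(a)] It is uniformly controllable.
\item[(b)] It is approximately controllable in every interval.
\item[(c)] None of the sets $R(t_0,t_1;0)$, $t_0<t_1$, is contained in a half-space.
\item[(d)] It has no barrier.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c). Proposition 2.3 shows that (c) implies (d). Theorem 3.4 with $\Omega=0$ and $g=0$ shows that (d) implies (a).
\end{proof}

In Section 4 we shall need the form that (d) takes for invariant systems. The \emph{lineality space} of a nonempty closed convex set $K$ is the largest subspace $W$ with $K+W=K$.

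\begin{corollary}
Let $F$ and $B$ be independent of $t$. Put $W_1=\operatorname{Im}(B)$, and let $W_{j+1}$ be the lineality space of $K_j=\overline{\operatorname{conv}}\,(F(W_j)+W_j)$. Then (1.2) is uniformly controllable if and only if $W_n=\R^n$.
\end{corollary}

\begin{proof}
If $P$ is a barrier, then $P(t)W_1=0$ for all $t$. Suppose that $P(t)W_j=0$ for all $t$. Then $P'(t)W_j=0$, so the rows of $P(t)$ are bounded below on $K_j$ for almost every $t$. They vanish on $W_{j+1}$ for these $t$, and by continuity for all $t$. Hence $W_n\ne\R^n$.

Conversely, suppose that $W_n\ne\R^n$. The sequence is increasing, and it is constant once two terms agree, so $W_{n+1}=W_n$. (If $B=0$, all its terms are zero.) Since $K_n$ is an intersection of half-spaces, the linear forms bounded below on $K_n$ span $W_n^\perp$. A basis chosen among them gives the rows of a constant barrier.
\end{proof}

\begin{example}
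The time-varying criterion cannot be obtained by freezing time. In $\R^2$ let
\[
F(x)=(0,\|x\|)^*,\qquad B(t)=(\cos\alpha t,\sin\alpha t)^* .
\]
A barrier must have the form $P=\kappa(t)(-\sin\alpha t,\cos\alpha t)$ with $\kappa\ne0$. For $v=sB(t)$,
\[
P'v+PF(v)=\kappa(t)\bigl(|s|\cos\alpha t-\alpha s\bigr).
\]
This is bounded below in $s$, for a suitable sign of $\kappa$, exactly when $|\alpha|\le|\cos\alpha t|$. Thus the system is uniformly controllable if and only if $|\alpha|\ge1$. By Corollary 3.6, none of the systems with $B(t)$ frozen is uniformly controllable.
\end{example}

\begin{example}
Consider the chain
\[
x_1'=u,\qquad x_{j+1}'=x_j(1+|x_j|)^{\theta_j-1},\quad 1\le j<n,
\]
where $n\geq 2$ and $0<\theta_j\le1$. Take $\gamma=1$ and $\Omega(s)=s^\theta$ with $0<\theta\le1$, and let $(\mathbf e_j)$ be the canonical basis.

If $\theta\ge\theta_j$ for some $j$, the projection on the last $n-j$ coordinates is a $(\gamma,\Omega)$-barrier. If $\theta<\min_j\theta_j$, there is none. Indeed, $P\mathbf e_1=0$, and (2.4) with $v=s\mathbf e_j$, $s\to\pm\infty$, shows that $P\mathbf e_j=0$ implies $P\mathbf e_{j+1}=0$.

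Hence all locally Lipschitz perturbations of growth $\|x\|^\theta$ preserve uniform controllability if and only if $\theta<\min_j\theta_j$. The case $n=2$, $\theta_1=1$ is the double integrator, treated in \cite{HP} for $\theta<1/2$. There we recover the classical range $\theta<1$ of \cite{Da}.
\end{example}

\begin{example}
Two restrictions in Theorem 3.5 cannot be removed.

First, (C2) cannot be replaced by a growth bound. Let $\varphi$ be odd, Lipschitz and unbounded, with arbitrarily slow growth. The system $x_1'=u$, $x_2'=\varphi(x_1)\cos x_2$ has no barrier, but it leaves the line $x_2=\pi/2$ invariant.

Second, approximate and exact controllability differ on a single interval. Let $G:\R\to\R^2$ be a Lipschitz curve with dense image, and let $\beta$ be the characteristic function of $[0,1]\cup[2,3]$. For the system $v'=\beta(t)u$, $y'=(1-\beta(t))G(v)$ we have
\[
R(0,3;(v_0,y_0))=\R\times(y_0+G(\R)).
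\]
This set is dense and has measure zero.
\end{example}

\section{Controllability of distributed systems}

We consider mild solutions of (1.3) in $X=L^2(D,\R^n)$, with controls in $L^2$. In this section $\Omega=0$, and we add the following condition.
\begin{itemize}
\item[\textbf{(C4)}] The functions $B(\cdot)$ and $F(\cdot,0)$ are bounded, and $L$ is constant.
\end{itemize}
Let $S(t)$ be the Dirichlet heat semigroup. On an interval $I=[a,b]$ we write $\mathcal Te(t)=\int_a^tS(t-s)e(s)\,ds$, and we consider
\[
y_t=\Delta y+F(t,y)+e,\qquad y(a)=y_a, \tag{4.1}
\]
with the Dirichlet condition and an input $e\in L^1(I,X)$. By Gronwall's lemma, the solutions corresponding to two inputs satisfy
\[
\sup_I\|y-\tilde y\|_X\le C\sup_I\|\mathcal T(e-\tilde e)\|_X\le C\|e-\tilde e\|_{L^1(I,X)}. \tag{4.2}
\]
The following known result, in which all components are controlled, is the dual form of the observability inequality for parabolic systems in \cite{DZZ}.

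\begin{theorem}
There is $C_0=C_0(D,\omega,n,L,T)$ with the following property. For every measurable matrix function $G$ on $I\times D$ with $\|G\|\le L$ and every $w_a\in X$, there is $e\in L^2(I\times\omega,\R^n)$ such that
\[
\|e\|_{L^2}\le\exp\bigl(C_0/(b-a)\bigr)\|w_a\|_X \tag{4.3}
\]
and the Dirichlet solution of $w_t=\Delta w+Gw+\chi_\omega e$, $w(a)=w_a$, vanishes at time $b$.
\end{theorem}

The next lemma is a version of the fixed point argument of \cite{FPZ}. We include the short proof.

\begin{lemma}
Let $\bar y$ solve (1.3) on $I$ with $u=0$, and let $y_a\in X$ and $\eps>0$. There is an input $e$, supported in $I\times\omega$ and satisfying (4.3) with $w_a=y_a-\bar y(a)$, for which the solution of (4.1) has $\|y(b)-\bar y(b)\|_X\le\eps$.
\end{lemma}

\begin{proof}
For $\delta>0$ and $q\in L^2(I,X)$ put
\[
G_q=\frac{(F(t,\bar y+q)-F(t,\bar y))\,q^*}{\delta^2+\|q\|^2},
\]
so that $\|G_q\|\le L$. Let $\Gamma(q)$ be the set of all solutions $w$ with the properties in Theorem 4.1 for $G=G_q$. These sets are nonempty and convex, and they lie in a fixed compact convex subset of $L^2(I,X)$. The graph of $\Gamma$ is closed, because $q_j\to q$ implies $G_{q_j}\to G_q$ in measure, and the inputs range over a weakly compact set.

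The Kakutani--Fan--Glicksberg theorem gives $q\in\Gamma(q)$. The function $\bar y+q$ equals $\bar y$ at time $b$, and it solves (4.1) up to a term bounded pointwise by $L\delta$. We conclude from (4.2), taking $\delta$ small.
\end{proof}

\begin{theorem}
Assume (C1), (C2) and (C4). System (1.3) is approximately controllable in every interval if and only if system (1.2) is uniformly controllable. If (1.2) is not uniformly controllable, there is also an interval in which (1.3) is not null controllable.
\end{theorem}

\begin{proof}
\emph{Necessity.} If (1.2) is not uniformly controllable, it has a barrier $P$. Take $\nu$ and $I=[a,b]$ as in Proposition 2.3. Let $y$ solve (1.3) with $z_a=P(a)y(a)\ge0$, and put $z=Py$ and $w=1+|z|_1$. By (2.5), $z_t-\Delta z=\phi-\nu w\one$ in the mild sense, with $\phi\ge0$. Define
\[
\sigma(t)=S(t-a)|z_a|_1+\mathcal T|\phi|_1(t),\qquad\mathcal Kw=k\,\mathcal T(\nu w).
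\]
Then $w\le1+\sigma+\mathcal Kw$ and $\langle\one,z\rangle=\sigma-\mathcal Kw$.

The operator $\mathcal K$ is positive and has norm at most $1/3$ on $C(I,L^2(D))$. Since $S(t-s)1\le1$ and $S(t-s)\sigma(s)\le\sigma(t)$, we also have $\mathcal K(1+\sigma)\le(1+\sigma)/3$. Therefore
\[
w\le\sum_{j\ge0}\mathcal K^j(1+\sigma)\le\tfrac32(1+\sigma),
\]
and, almost everywhere in $D$,
\[
\langle P(b)^*\one,y(b)\rangle\ge\tfrac12(\sigma(b)-1)\ge\tfrac12\bigl(S(b-a)|z_a|_1-1\bigr).
\]
With $y(a)=0$, this excludes approximate controllability in $I$. With $y(a)$ a large positive multiple of $P^+(a)\one$, it excludes null controllability.

\emph{Sufficiency.} Fix $[t_0,t_1]$, an initial state and a target $y_1\in X$. If $a$ is close to $t_1$, the uncontrolled solution $\bar y$ with $\bar y(a)=y_1$ ends close to $y_1$. Choose the interval $I=[a,b]=J_*$ of Lemma 3.1 inside a short final part of $[t_0,t_1]$, and use the zero control outside $I$. It suffices to approach $\bar y(b)$ from the state $y_a$ reached at time $a$.

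Let $R_j$ be the closure of the set of final states of (4.1) for the inputs $\chi_\omega(Bu+h)$, where $u\in L^2$, $h\in L^1(I,X)$, and $h$ takes values in $V_j(t)$. By Lemma 4.2, $\bar y(b)\in R_r$. Since $R_0$ is the closure of the reachable set of (1.3), it remains to prove that $R_{j+1}\subset R_j$.

By density and (4.2), we need only consider inputs
\[
e=\sum_i e_i(t)\chi_{E_i},\qquad e_i\in\mathcal H(V_{j+1},I),
\]
where the $E_i$ are finitely many disjoint cubes with closures in $\omega$. Let $y$ be the corresponding solution. If $\chi$ is the mollification of $\chi_{E_i}$ at a small scale $\sqrt s$, then $\|\chi_{E_i}-\chi\|_{L^2}\le Cs^{1/4}$ and $\|\Delta\chi\|_{L^2}\le Cs^{-3/4}$. Since $\|\Delta S(s)\|\le1/s$, we get
\[
\|\Delta S(s)\chi_{E_i}\|_{L^2}\le Cs^{-3/4},\quad0<s\le T. \tag{4.4}
\]

Apply Lemma 3.2 with $V=V_j$ and $\ell(t)=1+(b-t)^{-3/4}$. It gives admissible pairs with $N(\zeta_i,h_i,e_i)<\eps$, and corresponding functions $\eta_i$. Put
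\[
\zeta=\sum_i\zeta_i\chi_{E_i},\qquad h=\sum_ih_i\chi_{E_i},\qquad\eta=\mathcal T\bigl(c(\cdot,\zeta)+h-e\bigr).
\]
Because $c(t,0)=0$, the last argument equals $\sum_i\eta_i'\chi_{E_i}$. An integration by parts gives
\[
\eta(t)=\sum_i\Bigl[\eta_i(t)\chi_{E_i}+\int_a^t\eta_i(s)\,\Delta S(t-s)\chi_{E_i}\,ds\Bigr].
\]
By (4.4) and the choice of $\ell$, we have $\|\eta(b)\|_X+\|\eta\|_{L^1(I,X)}\le C\eps$.

Choose $\psi\in C_c^\infty((a,b)\times\omega,\R^n)$ such that $\hat\zeta=\Pi\psi$ satisfies
\[
\int_I(1+\|\Pi'\|)\,\|\hat\zeta-\zeta\|_X\,dt<\eps .
\]
Since $\Delta\hat\zeta$ takes values in $V_j(t)$, the input $\tilde e=h+\Pi\hat\zeta_t-\Delta\hat\zeta$ is allowed in the definition of $R_j$. The function $\tilde y=y+\eta+\hat\zeta$ starts at $y_a$ and satisfies
\[
\tilde y_t-\Delta\tilde y=F(t,y)+F(t,\zeta)-F(t,0)+\Pi'(\hat\zeta-\zeta)+\tilde e .
\]
By (2.1), it solves (4.1) with input $\tilde e$, up to a term bounded pointwise by
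\[
L\|\eta\|+2L\min\{\|y\|,\|\zeta\|\}+(L+\|\Pi'\|)\|\hat\zeta-\zeta\| .
\]
As $\eps\to0$, the function $y$ is fixed and $\zeta\to0$ in measure. By dominated convergence, this bound tends to zero in $L^1(I,X)$. Also $\tilde y(b)=y(b)+\eta(b)\to y(b)$. Hence (4.2) gives $y(b)\in R_j$.
\end{proof}

To reach the origin exactly we make this construction quantitative. We use the following condition.
\begin{itemize}
\item[\textbf{(C5)}] The matrix $B$ is constant. There are $\alpha,C>0$ and a Lipschitz semialgebraic map $F_0$, with $F_0(sy)=sF_0(y)$ for $s\ge0$, such that $\|F(t,y)-F_0(y)\|\le C\|y\|^{1+\alpha}$ for all $t$ and all $\|y\|\le1$.
\end{itemize}
For constant $B$, this covers every time-invariant $F$ with $F(0)=0$ that is piecewise affine or of class $C^2$.

\begin{lemma}
Let $F_0$ and $B$ be as in (C5), and assume that $x'=F_0(x)+Bu$ is uniformly controllable. There is $M$ such that for all $0<\tau\le1$, $K\ge\exp(1/\tau)$ and $y_0\in X$, there is an input $e\in L^2((0,\tau)\times\omega,\operatorname{Im}(B))$ for which the Dirichlet solution of $y_t=\Delta y+F_0(y)+\chi_\omega e$, $y(0)=y_0$, satisfies
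\[
\|e\|_{L^2}\le K^M\|y_0\|_X,\qquad\|y(\tau)\|_X\le K^{-1}\|y_0\|_X .
\]
\end{lemma}

\begin{proof}
Let $W_j$ be the subspaces of Corollary 3.6 for $F_0$. Let $Q_j$ be the assertion of the lemma for every nonempty open $\omega$, with $W_j$ in place of $\operatorname{Im}(B)$. Lemma 4.2 with $\bar y=0$ gives $Q_n$. We prove that $Q_{j+1}$ implies $Q_j$.

By homogeneity we may take $\|y_0\|_X=1$. Call a quantity \emph{moderate} if it is bounded by a power of $K$ whose exponent does not depend on $\tau$, $K$ or $y_0$. Constants and $1/\tau$ are moderate. Apply $Q_{j+1}$, with $K^3$ in place of $K$, in a ball with closure in $\omega$. We obtain a $W_{j+1}$-valued input $e$ of moderate norm, whose final state has norm at most $K^{-3}$. We modify it three times, changing the final state by at most $K^{-3}$ each time. This suffices, since $4K^{-3}\le K^{-1}$.

\emph{Smoothing.} Extend $e$ by zero, and let $e_r$ be its convolution in space and time with an even mollifier of radius $r\le1$. For $t\le\tau$ and a unit vector $\phi\in X$, let $p(s)=S(t-s)\phi$ on $[0,t]$, extended by zero to $\R^{1+d}$. The spectral theorem gives $\|\nabla p\|_{L^2}\le1$, and $\|p(\cdot+s)-p\|_{L^2}\le C|s|^{1/2}$ for translations in time. Moving the mollifier onto $p$, we find
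\[
\|\mathcal T(e-e_r)(t)\|_X\le Cr^{1/2}\|e\|_{L^2}.
\]
By (4.2), we can replace $e$ by $e_r$ with $1/r$ moderate. The new input is smooth, has moderate $C^2$ norm, and vanishes outside a fixed compact subset of $\omega$.

\emph{Decomposition.} Write $e_r=\sum_la_lw_l$, where the $w_l$ run over a basis of $W_{j+1}$ and its negatives. Adding a moderate multiple of a fixed cut-off function to all the coefficients, we may assume that $a_l\ge0$.

By homogeneity and Carath\'eodory's theorem, $w_l$ is within any $\eps>0$ of a sum
\[
v_0+F_0(v_1)+\dots+F_0(v_n),\qquad v_i\in W_j .
\]
The least possible value of $\sum_i\|v_i\|$ is a monotone semialgebraic function of $\eps$. It is therefore bounded on $(0,1]$ by a constant times a power of $1/\eps$ (see \cite[Section 2.6]{BCR}). We have $a_lF_0(v_i)=F_0(a_lv_i)$. Taking $1/\eps$ moderate, we can thus replace $e_r$ by
\[
e^\sharp=h+\sum_{i=1}^{\kappa}F_0(\zeta_i),\qquad\kappa\le2n^2 .
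\]
Here $h$ and the $\zeta_i$ take values in $W_j$. The functions $h$, $\zeta_i$ and $F_0(\zeta_i)$ are smooth, have moderate $C^2$ norms, and vanish outside a compact subset of $\omega$. Let $y$ be the solution with input $e^\sharp$. Its norm in $C([0,\tau],X)$ is moderate.

\emph{Excursions.} Fix a nonnegative $\beta\in C_c^\infty(0,1)$ with integral $1$. For an integer $\nu>\kappa$, let $\beta_i$ be the function of period $\tau/\nu$ that equals $\nu\beta(\nu^2t/\tau-i+1)$ on $[0,\tau/\nu]$. The supports of the $\beta_i$ are disjoint and have total measure at most $\kappa/\nu$ in $[0,\tau]$. Moreover, $|\int_0^t(\beta_i-1)|\le1/\nu$.

Put $\zeta=\sum_i\beta_i\zeta_i$, so that $F_0(\zeta)=\sum_i\beta_iF_0(\zeta_i)$, and let
\[
\eta=\mathcal T\sum_i(\beta_i-1)F_0(\zeta_i).
\]
An integration by parts shows that $\nu\sup\|\eta\|_X$ has a moderate bound independent of $\nu$. By (2.1), the function $y+\eta+\zeta$ solves the equation with the $W_j$-valued input
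\[
\tilde e=h+\zeta_t-\Delta\zeta ,
\]
up to a term bounded pointwise by $L_0\|\eta\|+2L_0\|y\|\chi_{\{\zeta\ne0\}}$, where $L_0$ is the Lipschitz constant of $F_0$. The norm of this term in $L^1(0,\tau;X)$ is at most a moderate quantity divided by $\nu$. The function $\zeta$ vanishes at $0$ and $\tau$. By (4.2), a moderate $\nu$ therefore gives the required accuracy, and then $\|\tilde e\|_{L^2}$ is moderate.
\end{proof}

\begin{theorem}
Assume (C1), (C2), (C4) and (C5). Assume also either that $F=F_0$, or that $x'=F_0(x)+Bu$ is uniformly controllable. Then system (1.3) is null controllable in every interval if and only if system (1.2) is uniformly controllable.
\end{theorem}

\begin{proof}
Necessity is contained in Theorem 4.3. Suppose that (1.2) is uniformly controllable. Under either assumption Lemma 4.4 applies, and we iterate it in the manner of Lebeau and Robbiano \cite{LR}.

Since $F-F_0$ grows at most linearly, we may assume that $\alpha\le1/d$ and that the inequality in (C5) holds for all $y$. The norm of $S(t)$ from $L^{2/(1+\alpha)}$ into $L^2$ is at most $Ct^{-d\alpha/4}$, which is integrable. Hence the solutions $y$ and $y^0$ corresponding to $F$ and $F_0$, with the same data on an interval of length at most $1$, satisfy
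\[
\sup\|y-y^0\|_X\le C\sup\|y^0\|_X^{1+\alpha}. \tag{4.5}
\]

Let $M'>2M$, $0<\tau\le1$ and $K=\exp(1/\tau)$. Consider a state of norm at most $K^{-M'}$, and apply Lemma 4.4 with $K^2$ in place of $K$. The input and $y^0$ have norms at most $CK^{2M-M'}$. By (4.5), the state of (1.3) after a time $\tau$ has norm at most
\[
K^{-M'-2}+CK^{(2M-M')(1+\alpha)}\le K^{-M'-1},
\]
provided that $M'$ is fixed large enough, independently of $\tau$.

Put $\tau_j=\tau_0(1+1/M')^{-j}$ and $K_j=\exp(1/\tau_j)$, so that $K_j^{-M'-1}=K_{j+1}^{-M'}$. We can repeat the step on consecutive intervals of lengths $\tau_j$, whose total length is $(M'+1)\tau_0$. The norms of the controls are summable and the states tend to zero. Thus every state of norm at most $K_0^{-M'}$ can be steered to zero in that time by an $L^2$ control.

Given an interval, choose $\tau_0$ so that these steps fit in its second half. During the first half, Theorem 4.3 brings any initial state into the ball of radius $K_0^{-M'}$. Once the state is zero it remains zero, since $F(t,0)=0$.
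\end{proof}

\begin{example}
We finish with a system whose nonlinear coupling is even and is not differentiable at the origin:
\begin{align*}
\partial_ty_1&=\Delta y_1+\chi_\omega u,\\
\partial_ty_2&=\Delta y_2+y_1,\\
\partial_ty_3&=\Delta y_3+|y_1+y_2|-\theta|y_1| .
\end{align*}
Here $F=F_0$, $W_1=\R\mathbf e_1$ and $F(s\mathbf e_1)=(0,s,(1-\theta)|s|)^*$. If $\theta\ne1$, these vectors generate a closed cone that contains no line, so $W_2=W_1$. If $\theta=1$, then $W_2=\R\mathbf e_1+\R\mathbf e_2$. The function $|y_1+y_2|-|y_1|$ takes all real values on $W_2$, so $W_3=\R^3$.

By Corollary 3.6 and Theorem 4.5, for any $D$ and $\omega$ the system is null controllable in every interval if and only if $\theta=1$. By Theorem 4.3, the same holds for approximate controllability.
\end{example}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev, A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108--152.

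\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix, M. Gonz\'alez-Burgos, A generalization of the Kalman rank condition for time-dependent coupled linear parabolic systems, Differ. Equ. Appl. 1 (2009), 427--457.

\bibitem{BP} K. Beauchard, E. Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.

\bibitem{BM} M. Bivas, M. Minkov, Linearization and local controllability of nonautonomous differential inclusions, arXiv:2611.19997.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{CHS} M. K. Camlibel, W. P. M. H. Heemels, J. M. Schumacher, Algebraic necessary and sufficient conditions for the controllability of conewise linear systems, IEEE Trans. Automat. Control 53 (2008), 762--774.

\bibitem{CGR} J.-M. Coron, S. Guerrero, L. Rosier, Null controllability of a parabolic system with a cubic coupling term, SIAM J. Control Optim. 48 (2010), 5629--5653.

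\bibitem{Da} J. P. Dauer, Nonlinear perturbations of quasi-linear control systems, J. Math. Anal. Appl. 54 (1976), 717--725.

\bibitem{Do} V. N. Do, Controllability of semilinear systems, J. Optim. Theory Appl. 65 (1990), 41--52.

\bibitem{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008), 1--41.

\bibitem{FPZ} C. Fabre, J.-P. Puel, E. Zuazua, Approximate controllability of the semilinear heat equation, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

\bibitem{GP} M. Gonz\'alez-Burgos, R. P\'erez-Garc\'{\i}a, Controllability results for some nonlinear coupled parabolic systems by one control force, Asymptot. Anal. 46 (2006), 123--162.

\bibitem{HP} H. R. Henr\'{\i}quez, M. F. Pinaud, Controllability of time-varying lumped semilinear systems, arXiv:2608.31131.

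\bibitem{JK} V. Jurdjevic, I. Kupka, Polynomial control systems, Math. Ann. 272 (1985), 361--368.

\bibitem{KV} M. I. Krastanov, V. M. Veliov, On the controllability of switching linear systems, Automatica 41 (2005), 663--668.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{Lu} D. L. Lukes, Global controllability of nonlinear systems, SIAM J. Control 10 (1972), 112--126.

\bibitem{SM} L. M. Silverman, H. E. Meadows, Controllability and observability in time-variable linear systems, SIAM J. Control 5 (1967), 64--73.

\bibitem{Su} H. J. Sussmann, Small-time local controllability and continuity of the optimal time function for linear systems, J. Optim. Theory Appl. 53 (1987), 281--296.

\bibitem{VK} V. M. Veliov, M. I. Krastanov, Controllability of piecewise linear systems, Systems Control Lett. 7 (1986), 335--341.

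\bibitem{Wa} L. W. Wang, Approximate controllability for integrodifferential equations with multiple delays, J. Optim. Theory Appl. 143 (2009), 185--206.

\end{thebibliography}

\end{document}
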